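# A 4/7-Approximate Chain of Flows for One-Way Bipartite Networks Whose Source and Target Capacities Both Grow

Claude

*Autonomous unpublished manuscript*

**Abstract.** When source capacities increase with a parameter λ and target capacities decrease, Zhang, Ward and Feng obtain a maximum flow for every λ by removing flow from one fixed flow. We ask how much can be obtained by removal alone when the capacities on *both* sides increase. For bipartite networks whose inner arcs have constant capacities and all point from the source side to the target side, the answer is exactly 4/7. There is always an increasing chain of feasible fractional flows that carries at least 4/7 of the maximum at every λ, and no larger constant is possible. If the two sides of such a network have independent parameters, the best constant is 1/2. For general networks with *m* arcs and one parameter, the best ratio is Θ(1/log *m*). As a consequence, every graph with a known vertex order has one fractional matching that is within 4/7 of optimal on every prefix, and this is tight. The best previous guarantee, about 0.526, came from an online algorithm and cannot be improved online.

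**Keywords.** maximum flow, parametric networks, incremental flows, fractional matching, linear programming

**AMS subject classifications.** 05C21, 05C70, 90C31

## 1. Introduction

In a parametric network, the capacities of the arcs leaving the source and entering the target depend on a parameter λ. Gallo, Grigoriadis & Tarjan (1989) studied the case in which the former increase and the latter decrease. The min-cuts are then nested.

Zhang, Ward & Feng (2004) showed that in this case one flow of a bipartite network serves all values of λ. They remove the parametric capacities and balance a flow in the resulting derived network. A maximum flow for any λ is recovered by truncation and rebalancing, two steps that only remove flow. Tarjan et al. (2006) developed the method further. If the target capacities are constant and all inner arcs point toward the target, the truncated flows can be taken to form an increasing chain. Growing supplies can then be shipped optimally at every stage without cancelling a shipment.

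Supplies and demands often grow together. A chain of maximum flows need not exist then, and we ask how close a chain can come.

Hartline & Sharp (2007) studied chains of flows under growing capacities, under the name incremental flows. The closest quantitative results concern matchings. These are the case in which each node's capacity jumps once from 0 to 1 and the inner arcs are uncapacitated. The online algorithm of Wang & Wong (2015) gives a chain with ratio about 0.526. Tang (2026), improving on Tang & Zhang (2022), proved that no online algorithm does better.

In a parametric network the whole input is known, and only the value of λ is not. The best upper bound we know for vertex arrivals that rests on this uncertainty alone is about 0.591, due to Buchbinder, Segev & Tkach (2019). When edges arrive instead of vertices, Gamlath et al. (2019) showed that the ratio is 1/2 even for a known input.

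### 1.1 Contributions

We determine the best ratio that can be guaranteed at all parameter values simultaneously. In each row, flows may be fractional, inner capacities are constant, and source and target capacities are arbitrary non-decreasing functions.

| Network | Parameters | Best ratio |
|---|---|---|
| one-way bipartite | one, shared by both sides | **4/7** |
| one-way bipartite | one for each side | **1/2** |
| general, *m* arcs of finite capacity | one, shared by both sides | **Θ(1/log *m*)** |

The first row is the main result. For matchings it closes the gap between 0.526 and 0.591, and it shows that knowing the arrivals in advance strictly helps. The guarantee also covers capacitated inner arcs and nodes whose capacities grow many times or continuously.

The proof starts with a standard minimax reduction to one weighted problem, as used for robust matchings by Matuschke, Skutella & Soto (2018). The new step converts a dual solution of that problem into cuts for all values of λ, at 7/4 times its cost. Describing a node by two numbers has a precedent in the analyses of Wang & Wong and of Tang & Zhang. The upper bound 1/2 uses the instance of Gamlath et al. Our contribution there is to simulate its edge arrivals with two parameters.

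### 1.2 Basic Concepts and Notation

**One-Way Bipartite Network:** The nodes are a source $s$, a target $t$, and two finite sets $U$ and $V$. Each node $w\in U\cup V$ has a *terminal arc*, which is $(s,w)$ for $w\in U$ and $(w,t)$ for $w\in V$. Its capacity $c_w(\lambda)$ is finite, non-negative and non-decreasing in λ, where λ ranges over a set of real numbers. Every other arc is an *inner arc* $e=(u,v)$ with $u\in U$, $v\in V$, and constant capacity $c_e\in[0,+\infty]$.

**Flow and Cut:** The value of a flow $f$ is $|f|$, and $\kappa(\lambda)$ is the maximum value of a flow feasible at λ. Any set of arcs meeting every $s$-$t$ path has capacity at least $\kappa(\lambda)$.

**Chain:** A chain is a family of flows $f^\lambda$ such that $f^\lambda$ is feasible at λ, and $f^\lambda\le f^{\lambda'}$ on every arc whenever $\lambda\le\lambda'$. Each member is thus a truncation of every later one. Merely asking that all $f^\lambda$ lie below one flow of the derived network would be too weak, since the sum of finitely many maximum flows would do.

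**Ratio:** A chain has ratio α if $|f^\lambda|\ge\alpha\,\kappa(\lambda)$ for every λ.

**Example:** Take uncapacitated inner arcs $(u_1,v_1)$, $(u_1,v_2)$ and $(u_2,v_1)$. Give $u_1,v_1$ capacity 1 from λ = 1, and give $u_2,v_2$ capacity 1 from λ = 2. Then $\kappa(1)=1$ and $\kappa(2)=2$. A chain with $|f^1|=x$ has $|f^2|\le2-x$, so its ratio is at most 2/3.

Section 2 proves the main result. Section 3 treats two parameters and general networks, and Section 4 lists open questions. Two elementary lemmas are in Appendix A.

## 2. A Chain that Carries Four Sevenths of Every Maximum Flow

By Lemma A1 it is enough to construct chains for finitely many parameter values, which we call $1,\dots,K$. Infinite inner capacities can then be replaced by large finite ones. Put

$$\Delta_{w,k}=c_w(k)-c_w(k-1)\ge0,\qquad\text{with } c_w(0)=0 .$$

We write $x^+=\max\{x,0\}$.

### 2.1 Replacing all parameter values by one weighted problem

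A chain is described by its increments $g_{e,k}=f^k_e-f^{k-1}_e$ on the inner arcs, where $f^0=0$. The constraints are

$$g_{e,k}\ge0,\qquad \sum_{e\ni w}\ \sum_{j\le k}g_{e,j}\le c_w(k),\qquad \sum_{j\le K}g_{e,j}\le c_e. \tag{2.1}$$

Fix weights $\pi_1,\dots,\pi_K\ge0$. Let $y_k=\sum_{j\ge k}\pi_j$ and $y_{K+1}=0$. The best weighted value of a chain is

$$W(\pi)=\max\sum_k\pi_k|f^k|=\max\sum_{e,k}y_k\,g_{e,k}, \tag{2.2}$$

where the maximum is subject to (2.1).

Take an optimal dual solution, with multipliers $\rho_{w,k}\ge0$ for the node constraints and $p_e\ge0$ for the arc constraints. Define the *prices* $p_{w,k}=\sum_{j\ge k}\rho_{w,j}$. The dual constraints say that $p_{u,k}+p_{v,k}+p_e\ge y_k$ for every inner arc $e=(u,v)$. Prices are non-increasing in $k$, so

$$p_{u,k}+p_{v,l}+p_e\ge y_{\max\{k,l\}}\qquad\text{for all }k,l. \tag{2.3}$$

Since $\sum_kc_w(k)\rho_{w,k}=\sum_k\Delta_{w,k}p_{w,k}$, strong duality gives

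$$\sum_{w,k}\Delta_{w,k}\,p_{w,k}+\sum_ec_e\,p_e\le W(\pi). \tag{2.4}$$

Replace each $p_{w,k}$ by $\min\{p_{w,k},y_k\}$. Both (2.3) and (2.4) remain true. Finally, put

$$q_{w,k}=y_k-p_{w,k}\ge0 .$$

### 2.2 The rules for turning prices into cuts

Let τ range over $[0,y_1]$. The interval $(y_{k+1},y_k)$ has length $\pi_k$ and represents the parameter value $k$. We build a cut for all but finitely many τ.

Fix two positive numbers $a$ and $b$. For $u\in U$ and $v\in V$ define

$$\begin{aligned}
Z_u(\tau)&=\min\Big\{\tau,\ \min_k\big[a\,p_{u,k}+(\tau-b\,q_{u,k})^+\big]\Big\},\\
Z_v(\tau)&=\min\Big\{\tau,\ \min_l\big[b\,p_{v,l}+(\tau-a\,q_{v,l})^+\big]\Big\}.
\end{aligned} \tag{2.5}$$

Each $Z_w$ is continuous and piecewise linear, with slopes 0 and 1 and with $Z_w(0)=0$. Discard finitely many points so that, on each remaining open interval, every $Z_w$ coincides with one linear piece of one term in (2.5).

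Call $w$ *covered* at τ if $Z_w'(\tau)=1$, and *uncovered* if $Z_w'(\tau)=0$. Within $[0,\tau]$, the node is covered on a set of length $Z_w(\tau)$ and uncovered on a set of length $\tau-Z_w(\tau)$.

**The cut at τ** consists of

a) the terminal arcs of all covered nodes, and

b) the inner arcs whose two ends are uncovered.

These arcs meet every path $s\to u\to v\to t$.

A node may alternate many times between the two states. Nevertheless, the total use of an inner arc is controlled by its dual multiplier.

**Lemma:** *The set $T_e$ of values τ at which the inner arc $e$ belongs to the cut has length at most $\max\{a,b\}\,p_e$.*

**Proof:** Let $e=(u,v)$ and $\tau\in T_e$. Both $Z_u$ and $Z_v$ have slope 0 at τ. By (2.5) there are indices $k$ and $l$ with

$$Z_u(\tau)=a\,p_{u,k},\quad \tau\le b\,q_{u,k},\qquad Z_v(\tau)=b\,p_{v,l},\quad \tau\le a\,q_{v,l}.$$

Case a) $k\ge l$. By (2.3), $q_{u,k}\le p_{v,l}+p_e$. Hence $\tau\le b\,q_{u,k}\le Z_v(\tau)+b\,p_e$.

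Case b) $k<l$. By (2.3), $q_{v,l}\le p_{u,k}+p_e$. Hence $\tau\le a\,q_{v,l}\le Z_u(\tau)+a\,p_e$.

Both nodes are uncovered throughout $T_e$. In either case, therefore,

$$\operatorname{length}\big(T_e\cap[0,\tau]\big)\le\min\{\tau-Z_u(\tau),\ \tau-Z_v(\tau)\}\le\max\{a,b\}\,p_e .$$

This holds for every $\tau\in T_e$. Letting τ approach $\sup T_e$ proves the claim. •

### 2.3 Deriving the chain from the cuts

**Four-Sevenths Theorem:** *Every one-way bipartite network with constant inner capacities and non-decreasing terminal capacities has a chain with ratio 4/7.*

**Proof:** For $\tau\in(y_{k+1},y_k)$, the cut at τ has capacity at least $\kappa(k)$ under the parameter value $k$. On this interval

$$c_w(k)=\sum_{j:\ \tau<y_j}\Delta_{w,j}.$$

Integrate the capacity of the cut over $[0,y_1]$. The terminal arc of $w$ contributes $\sum_j\Delta_{w,j}Z_w(y_j)$, and the Lemma bounds the contribution of the inner arcs. Thus

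$$\sum_k\pi_k\,\kappa(k)\le\sum_{w,j}\Delta_{w,j}\,Z_w(y_j)+\max\{a,b\}\sum_ec_e\,p_e. \tag{2.6}$$

Define

$$G_{a,b}(p,q)=\min\{p+q,\ ap+(p+q-bq)^+\}.$$

Since $y_j=p_{w,j}+q_{w,j}$, formula (2.5) gives

$$Z_u(y_j)\le G_{a,b}(p_{u,j},q_{u,j}),\qquad Z_v(y_j)\le G_{b,a}(p_{v,j},q_{v,j}).$$

Now average (2.6) over three choices of $(a,b)$:

$$(1,2)\text{ with weight }\tfrac14,\qquad(2,1)\text{ with weight }\tfrac14,\qquad(\tfrac32,\tfrac32)\text{ with weight }\tfrac12 .$$

This distribution is symmetric in $a$ and $b$. By Lemma A2, the average of $Z_w(y_j)$ is at most $\frac74p_{w,j}$ on both sides of the network. The average of $\max\{a,b\}$ is $\frac12\cdot2+\frac12\cdot\frac32=\frac74$ as well. Together with (2.4), this yields

$$\sum_k\pi_k\,\kappa(k)\le\tfrac74\,W(\pi). \tag{2.7}$$

The chains form the non-empty compact polytope (2.1). Let π range over probability vectors. The minimax theorem and (2.7) give

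$$\max_f\ \min_k\Big(|f^k|-\tfrac47\kappa(k)\Big)=\min_\pi\Big(W(\pi)-\tfrac47\sum_k\pi_k\kappa(k)\Big)\ge0 .$$

This proves the theorem for finitely many parameter values. Lemma A1 extends it to all of them. •

For $K$ given parameter values and rational data, such a chain can be found in polynomial time. Compute $\kappa(1),\dots,\kappa(K)$, and maximize α subject to (2.1) and $|f^k|\ge\alpha\,\kappa(k)$.

### 2.4 The optimality of the ratio

Fix $r\ge2$. We describe an undirected graph in which each node has capacity 0 before it *opens*, and a fixed capacity from then on.

| Node | Range | Opens at λ = | Capacity | Price |
|---|---|---|---|---|
| $B_k$ | $1\le k\le r$ | $2k-1$ | $2^k$ | $2^{-k}$ |
| $A_k$ | $1\le k\le r$ | $2k$ | $2^k$ | $2^{-k}$ |
| $L_k$ | $1\le k<r$ | $2k+2$ | $2^{k+1}$ | $0$ |

Join $A_k$ to $B_k$. For $k<r$, also join each of $L_k$ and $B_{k+1}$ to both $A_k$ and $B_k$.

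The network $\Omega_r$ has one copy of every node in $U$ and one in $V$. Each edge gives two uncapacitated arcs, from the $U$-copy of either end to the $V$-copy of the other. The prices are used only in the proof.

**Tightness Theorem:** *The one-way bipartite network $\Omega_r$ has $6r-2$ nodes besides $s$ and $t$, and no chain in it has ratio above $4r/(7r-12)$. Hence 4/7 cannot be replaced by a larger constant.*

**Proof:** At $\lambda=2k$, saturate $A_j$ and $B_j$ against $L_j$ for every $j<k$, and saturate $A_k$ against $B_k$. At $\lambda=2k-1$ with $k\ge2$, use $B_k$ in place of $L_{k-1}$ and leave $A_k$ unused. Counting both copies gives

$$\kappa(2k-1)\ge4\cdot2^k-8,\qquad\kappa(2k)\ge6\cdot2^k-8 .$$

The first bound also holds trivially for $k=1$.

Take the weights $\pi_{2k-1}=2^{-k}$ and $\pi_{2k}=2^{-k-1}$ for $1\le k\le r$. Then

$$\sum_i\pi_i\,\kappa(i)\ge\sum_{k=1}^r\big(7-12\cdot2^{-k}\big)\ge7r-12. \tag{2.8}$$

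The tail sums satisfy $y_{2k-1}\le3\cdot2^{-k}$ and $y_{2k}\le2\cdot2^{-k}$.

Let $i(e)$ be the first parameter value at which both ends of $e$ are open. In each of the three cases, $y_{i(e)}$ is at most the sum of the prices of the two ends:

- Between $A_k$ and $B_k$, we have $i(e)=2k$ and $y_{i(e)}\le2^{-k}+2^{-k}$.
- Between $B_{k+1}$ and $A_k$ or $B_k$, we have $i(e)=2k+1$ and $y_{i(e)}\le2^{-k-1}+2^{-k}$.
- Between $L_k$ and $A_k$ or $B_k$, we have $i(e)=2k+2$ and $y_{i(e)}\le2^{-k}$.

In any chain, $f^i_e=0$ for $i<i(e)$, and $f^i_e\le f^{2r}_e$ for $i\le 2r$. Therefore

$$\sum_i\pi_i|f^i|\le\sum_ey_{i(e)}f^{2r}_e\le\sum_{w\in U\cup V}\operatorname{price}(w)\,c_w(2r)=4r. \tag{2.9}$$

Comparing (2.8) with (2.9) proves the bound. •

The jumps in the capacities are inessential. Interpolate linearly between consecutive integers and add $\varepsilon\lambda$ to every terminal capacity. The capacities are then continuous and strictly increasing. As $\varepsilon\to0$, chains with ratio α have a subsequence that converges at the integers to a chain of $\Omega_r$ with ratio α. So 4/7 is optimal for these capacities too.

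### 2.5 Matchings under a known order of arrival

Let $H$ be a finite simple graph with ordered vertices, and let $H_k$ be the subgraph induced by the first $k$ vertices. Write $\nu^*(H_k)$ for the maximum size of a fractional matching of $H_k$.

**Corollary:** *There is a fractional matching of $H$ whose restriction to $H_k$ has size at least $\frac47\nu^*(H_k)$ for every $k$. If $H$ is bipartite, there is a random integral matching with this guarantee in expectation. The constant is optimal, even for bipartite graphs.*

**Proof:** Make two copies of each vertex and two arcs for each edge, as in Section 2.4. Give the copies of the $k$th vertex capacity 1 from $\lambda=k$. Then $\kappa(k)=2\nu^*(H_k)$. Take a chain with ratio 4/7, and assign to each edge the average of the last flow on its two arcs. The result is a fractional matching whose restriction to $H_k$ has size at least $|f^k|/2$. In a bipartite graph, every fractional matching is a convex combination of integral matchings.

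For optimality, replace each node of $\Omega_r$ by as many vertices as its capacity, and each inner arc by a complete bipartite graph. Order the vertices by opening time. The restrictions of a fractional matching to the open vertices add up to a chain of $\Omega_r$, so the Tightness Theorem applies. •

## 3. Generalization to Two Parameters and to General Networks

### 3.1 Independent parameters on the two sides

In a one-way bipartite network, let the source capacities be non-decreasing functions of λ, and let the target capacities be non-decreasing functions of a second parameter μ. A *monotone family* consists of feasible flows $f^{\lambda,\mu}$ that are non-decreasing, on every arc, in each parameter. Its ratio is defined as for a chain.

By Lemma A1 we may take $\lambda\in\{1,\dots,K\}$ and $\mu\in\{1,\dots,L\}$. Treat every increment $\Delta_{u,k}$ and $\Delta_{v,l}$ as a separate allowance.

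**Greedy construction:** Process the pairs $(k,l)$ in lexicographic order. At step $(k,l)$, scan the inner arcs. On each arc $(u,v)$, send the largest amount permitted by what remains of $\Delta_{u,k}$, of $\Delta_{v,l}$, and of the arc capacity. Let $f^{k,l}$ be the total flow sent in the steps $(k',l')$ with $k'\le k$ and $l'\le l$.

**Two-Parameter Theorem:** *Every one-way bipartite network with constant inner capacities, and with terminal capacities non-decreasing in a separate parameter for each side, has a monotone family with ratio 1/2. No larger constant is possible.*

**Proof:** The greedy family is feasible and monotone. We show that $f^{k,l}$ saturates an arc of every path $s\to u\to v\to t$.

Suppose it saturates none. Then some allowance $\Delta_{u,k'}$ with $k'\le k$ is not exhausted by the steps $(k',1),\dots,(k',l)$. Likewise, some allowance $\Delta_{v,l'}$ with $l'\le l$ is not exhausted by the steps $(1,l'),\dots,(k,l')$. So the arc $(u,v)$ is full after step $(k',l')$.

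Since $f^{k,l}$ does not fill this arc, the arc received flow in a step $(k'',l'')$ with $k''<k'$ and $l''>l$. After the earlier step $(k'',l')$, both the arc and $\Delta_{u,k''}$ therefore had room left. So did $\Delta_{v,l'}$. This contradicts the greedy rule.

Now take the saturated terminal arcs, together with the inner arcs for which neither terminal arc is saturated. These arcs are all saturated, and every $s$-$t$ path contains one or two of them. Hence $\kappa(k,l)\le2|f^{k,l}|$.

For the upper bound we use the edge pattern and the dual prices of Gamlath et al. (2019). Let $r$ be even and let $d\ge2$ be an integer. For each *position* $0\le i<d^r$ and each $1\le j\le r$, create nodes $u_{j,i}$ and $v_{j,i}$. For $1\le k\le r$, the uncapacitated arcs of *type* $k$ are

$$\big(u_{j,i},\ v_{k+1-j,\ i-d^{k-1}}\big),\qquad1\le j\le k,\quad i\ge d^{k-1}.$$

The node $u_{j,i}$ has capacity 1 when $\lambda\ge i$, and $v_{j,i}$ has capacity 1 when $\mu\ge-i$. Otherwise their capacities are 0. Every arc leads to a smaller position. At $(\lambda,\mu)$, an arc can therefore be used exactly when both of its positions lie in $[-\mu,\lambda]$.

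Take a monotone family with ratio α. Let $\bar f$ be its flow at $(d^r-1,0)$, where all nodes are open, and let $X_k$ be the total of $\bar f$ on the arcs of type $k$.

Divide the positions into consecutive blocks of size $d^k$. A block contains no arc of type above $k$. It contains $k(d^k-d^{k-1})$ arcs of type $k$, and these form a matching. The flow at the parameter pair selecting this block is at most $\bar f$ on every arc. Summing the guarantee over the blocks gives

$$X_1+\dots+X_k\ge\alpha\,k\,(1-1/d)\,d^r. \tag{3.1}$$

Give $u_{j,i}$ and $v_{j,i}$ the price $(r/2+1-j)^+$. The prices at the ends of an arc of type $k$ sum to at least $r+1-k$. All prices together sum to $d^r\,r(r+2)/4$. Adding (3.1) over $k$, we obtain

$$\alpha\,(1-1/d)\,d^r\,\frac{r(r+1)}2\le\sum_k(r+1-k)X_k\le d^r\,\frac{r(r+2)}4 .$$

Thus $\alpha\le\dfrac{r+2}{2(r+1)(1-1/d)}$, which tends to 1/2 as $r$ and $d$ grow. •

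### 3.2 Inner arcs in arbitrary directions

We return to one parameter. Zhang, Ward & Feng also allow arcs from $V$ to $U$, and nodes without terminal arcs. The first of these changes already rules out a constant ratio. The positive half of the next theorem is a standard doubling argument of the kind used in incremental optimization (see Lin et al. 2010).

**General Network Theorem:** *Every network with $m$ arcs, finite constant inner capacities and finite non-decreasing terminal capacities has a chain with ratio $1/(12+4\lceil\log_2m\rceil)$. For each $n=2^r$ with $r\ge1$, there is such a network with $2n-1$ arcs in which no chain has ratio above $4/\log_2n$. Its inner arcs form a directed path alternating between $U$ and $V$.*

**Proof:** By Lemma A1, assume finitely many parameter values. If κ is always zero, there is nothing to prove. Let $k_1$ be the first value with $\kappa(k_1)>0$. Let $k_{j+1}$ be the first value with $\kappa(k_{j+1})\ge2\kappa(k_j)$, as long as one exists. Write $\kappa_j=\kappa(k_j)$.

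Decompose an acyclic maximum flow at $k_j$ into paths. Delete every path that uses an arc whose capacity at $k_j$ is below $\kappa_j/(2m)$. The remaining flow $h^j$ has value at least $\kappa_j/2$.

Fix a parameter value $k$ and an arc whose capacity at $k$ is $c$. For $k_j\le k$, the flow $h^j$ puts at most $\min\{\kappa_j,c\}$ on this arc, and nothing if $\kappa_j>2mc$. The terms with $\kappa_j\le c$ sum to at most $2c$. At most $1+\lceil\log_2m\rceil$ terms have $c<\kappa_j\le2mc$. With $C=3+\lceil\log_2m\rceil$, the flows

$$f^k=\frac1C\sum_{j:\ k_j\le k}h^j$$

therefore form a chain. For $k\ge k_1$, the last term in the sum has value at least $\kappa(k)/4$. The ratio is thus at least $1/(4C)$.

For the upper bound, take a directed path $w_0\to\dots\to w_{n-1}$ with unit capacities. Put the even nodes in $U$ and the odd nodes in $V$. At parameter value $k\in\{0,\dots,r-1\}$, divide the path into $2^k$ blocks of equal size. The first and last node of each block have terminal capacity 1, and the others have terminal capacity 0. These capacities are non-decreasing, and $\kappa(k)=2^k$.

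In a chain, each increment $g^k=f^k-f^{k-1}$ is a non-negative flow, where $f^{-1}=0$. Each of its paths uses at least $2^{r-k}-1\ge2^{r-k-1}$ inner arcs. The total inner capacity is below $2^r$, so $\sum_k2^{-k}|g^k|\le2$. A chain with ratio α then satisfies

$$\alpha r\le\sum_k2^{-k}|f^k|\le2\sum_k2^{-k}|g^k|\le4 .$$

This is the stated bound. •

## 4. Conclusions and Open Questions

When both sides of a one-way bipartite network grow with one parameter, successive truncations of one flow can always retain 4/7 of the maximum, and in the worst case no more. Capacities on the inner arcs do not lower this constant. Giving each side its own parameter lowers it to 1/2, and allowing arcs in the reverse direction leaves only Θ(1/log *m*).

Our chain comes from a linear program. We do not know whether a local balancing rule can attain 4/7. We have also not determined the best ratio when every terminal capacity is an affine function of λ. The guarantee of 4/7 holds there, but the networks of Section 2.4 are not of that form.

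## Appendix A

**Lemma A1:** *For the networks of Sections 2 and 3, suppose that every finite set of parameter values admits a chain with ratio α. Then so does the whole parameter set. The same holds for monotone families, with finite grids in place of finite sets.*

**Proof:** At each parameter value, the feasible flows of value at least α times the maximum form a non-empty compact set. The product of these sets is compact by Tychonoff's theorem. Each required inequality between two flows defines a closed subset of the product. Finitely many such inequalities involve only a finite set, or a finite grid, of parameter values, so they can be satisfied together. By compactness, all of them can. •

**Lemma A2:** *For all $p,q\ge0$,*

$$G_{1,2}(p,q)+G_{2,1}(p,q)+2\,G_{3/2,\,3/2}(p,q)\le7p .$$

**Proof:** Each of the three functions is at most $p+q$. The definition also gives

$$G_{1,2}\le p+(p-q)^+,\qquad G_{2,1}\le3p,\qquad2\,G_{3/2,\,3/2}\le3p+(2p-q)^+ .$$

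These inequalities yield the following upper bounds.

| Range | $G_{1,2}$ | $G_{2,1}$ | $2\,G_{3/2,\,3/2}$ |
|---|---|---|---|
| $q\le p$ | $2p-q$ | $p+q$ | $4p$ |
| $p\le q\le2p$ | $p$ | $p+q$ | $5p-q$ |
| $2p\le q$ | $p$ | $3p$ | $3p$ |

Every row sums to $7p$. •
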